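# The Worst-Case Markovian Coupling Time of the Jerrum-Sinclair and Broder Chains is $(n!)^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{o(n)}$, how slow the best Markovian coupling of the Jerrum-Sinclair chain on perfect and near perfect matchings of a bipartite graph can be. For every large $n$ we construct a graph with $n+n$ vertices on which the chain mixes in polynomial time, but every Markovian coupling with one copy started from stationarity needs $\sqrt{n!}/(\ln n)^{9n}$ steps. The coupling may depend on its whole history. The previous bound, due to Kumar and Ramesh, was $c^n$. Conversely, on every $n+n$ bipartite graph with a perfect matching, some Markovian coupling meets in expected time $2^{O(n)}\sqrt{n!}$. Both bounds also hold for Broder's one-sided chain, which answers a question of Kumar and Ramesh.

## 1 Introduction

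Broder [3] proposed approximating the permanent by running a Markov chain on the perfect and near perfect matchings of a bipartite graph. His proof of rapid mixing for dense graphs used a coupling, and Mihail [17] found it to be flawed. Jerrum and Sinclair [13] then proved rapid mixing for a two-sided variant by bounding its conductance. Their method later gave an approximation scheme for the permanent of every nonnegative matrix [14].

**The Coupling Method.** A coupling runs two copies of a chain on one probability space, and the time they take to coalesce bounds the mixing time [1]. It is *Markovian* if each copy moves with the correct probabilities given the past of both. Without this restriction an optimal coupling always exists [8], and non-Markovian couplings have been used successfully for colourings [11]. Most couplings that can be analysed, however, are Markovian.

**Coupling versus Conductance.** Burdzy and Kendall [4] found chains for which no Markovian coupling attains the rate given by the spectral gap. Kumar and Ramesh [15] obtained an exponential separation; see also the survey [9]. They exhibited a graph with $n+n$ vertices on which the Jerrum-Sinclair chain mixes in polynomial time, while every Markovian coupling needs time $\Omega(c^n\ln\frac1\epsilon)$ to meet with probability $1-\epsilon$, for some $c>1$. We know of no stronger bound for this chain. Their argument does not apply to Broder's original chain, in which swaps are made only at the left unmatched vertex, and they asked whether the result extends to it.

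**Our Results.** Let $\epsilon\le 1/2$. In the lower bounds, as in [15], one copy starts from an arbitrary distribution and the other starts independently from stationarity.

1. For every large $n$ there is an $n+n$ bipartite graph on which both chains mix in polynomial time, and every Markovian coupling of either chain needs time at least $\sqrt{n!}\,(\ln n)^{-9n}\ln\frac1\epsilon$ (Theorem 1).

2. On every $n+n$ bipartite graph with a perfect matching, each chain has a Markovian coupling that needs time at most $2^{O(n)}\sqrt{n!}\,\ln\frac1\epsilon$ (Theorem 2). So the exponent $1/2$ is sharp.

3. For large $n$, Markovian couplings of Broder's chain need time $2^{\Omega(n)}$ on every graph of minimum degree at least $n/2$ in which $|N(u)\setminus N(u')|=\Omega(n)$ for all distinct left vertices $u,u'$ (Theorem 3). So no Markovian coupling can repair Broder's argument for dense graphs.

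The square root has a simple explanation. One perfect matching can be turned into another by inserting at most $n$ edges, and a prescribed insertion is the next move with probability $\Omega(1/n)$. A coupling can make two prescribed insertions, one in each copy, for the price of one.

For the lower bound we must exclude every cheaper strategy, and two requirements conflict. When degrees are small, prescribed insertions are cheap. When the graph is dense and random-like, it is cheap to bring the unmatched vertices of the two copies together, after which both copies can insert the same edge. Our graph has a *core* of degree about $\sqrt n$, each vertex of which is also joined to almost $n$ small *traps*. The proof has two parts.

**Bounding Transition Probabilities.** An unmatched vertex spends nearly all its time in traps. The traps are shaped according to the words of a deletion-correcting code, and we show that no Markovian coupling can synchronize the escapes from two different traps. Simultaneous moves at different core vertices are therefore rare.

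**Bounding Coupling Time.** We measure progress by a weighted count of the short cycles in the union of the two matchings. This count rises with probability about $n^{-1/2}$ per step in the core, and it rises by more than one with probability about $n^{-1}$. It falls much more often. This yields an exponential supermartingale with base close to $\sqrt n$.

The plan of deriving a drift from the marginal constraints alone, using small neighbourhood intersections, is due to Kumar and Ramesh. Traps resemble the graphs with many near perfect matchings that are used to make these chains mix slowly; see [2]. The effect of a transposition on cycles is familiar from card shuffling [5].

**Road-map.** Section 2 defines the chains and couplings. Section 3 constructs the graph. Section 4 introduces the measure of progress and bounds the probabilities of increasing it. Sections 5, 6 and 7 prove Theorems 1, 2 and 3.

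## 2 Preliminaries

Throughout, $G=(V_1,V_2,E)$ is a bipartite graph with $|V_1|=|V_2|=n$ that has a perfect matching. We call $V_1$ the left side and $V_2$ the right side. Let $m_k$ be the number of matchings with $k$ edges, and let $R=m_{n-1}/m_n$. The state space $\Omega$ consists of the matchings with $n$ or $n-1$ edges. Unmatched vertices are called *holes*.

### 2.1 The Jerrum-Sinclair and Broder Chains

There are three kinds of *moves*.

1. A *deletion* removes an edge from a perfect matching.
2. An *addition* inserts the edge between the two holes, if $G$ has this edge.
3. A *swap* at a hole $u$ inserts an edge $uv$, where $v$ is matched, and removes the old edge at $v$.

The Jerrum-Sinclair chain makes each available move with probability $\theta=1/(2|E|)$, and otherwise holds. By Broder's chain we mean the one-sided version, in which swaps at the right hole are not available. We take it to be lazy, with $\theta=1/(2n)$. Our lower bounds do not depend on the value of $\theta$.

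A hole is *mobile* if the chain allows swaps at it. Both chains are symmetric, so the uniform distribution $\pi$ is stationary.

The next lemma is due to Jerrum and Sinclair [13] for their chain. We repeat their canonical path argument to show that swaps at the left hole suffice.

**Lemma 1** *Both chains are irreducible, with mixing time polynomial in $n$ and $R$.*

**Proof:** Route each state $x$ to each perfect matching $z$ as follows. First convert the path of $x\oplus z$, if there is one, by left swaps and an addition. Then convert its cycles in a fixed order, each by a deletion, left swaps and an addition. A route has at most $2n$ moves.

Suppose the route visits $M$. The multiset $x+z-M$ has degree at most 2 at the holes of $M$ and at most 1 elsewhere. It is therefore a matching of size at least $n-2$ together with at most two further edges. Given $M$, we recover $(x,z)$ from this multiset, the component currently being converted, and one bit saying which edges of that component belong to $x$. Since $m_{n-2}m_n\le m_{n-1}^2$ [12], at most $n^{O(1)}R^2m_n$ routes visit $M$. By Cauchy-Schwarz, every function $f$ satisfies

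$$\mathrm{Var}_\pi f\le \frac1{|\Omega|m_n}\sum_{x,z}(f(x)-f(z))^2\le \frac{n^{O(1)}R^2}{|\Omega|}\sum_{M\to M'}(f(M)-f(M'))^2 .$$

As $\theta\ge 1/(2n^2)$, the inverse spectral gap is at most $n^{O(1)}R^2$. The lemma follows because the chains are lazy and $\ln|\Omega|=O(n\ln n)$. ∎

### 2.2 Markovian Couplings

A *Markovian coupling* is a process $(X_t,Y_t)$ on $\Omega\times\Omega$ such that, given the whole history up to time $t$, each of $X_{t+1}$ and $Y_{t+1}$ has the law of one step of the chain. The joint law of the step may depend on the history, so the time-variant couplings of [15] are included.

Let $\tau$ be the first time at which $X_t=Y_t$. The *coupling time* is
$$t_\epsilon=\min\{t:\Pr(\tau>t)\le\epsilon\}.$$
Unless stated otherwise, the initial distribution is $\pi'\times\pi$ with $\pi'$ arbitrary.

The *rate* of an event is its conditional probability in the next step, divided by $\theta$. The *drift* of a function is its conditional expected change, divided by $\theta$. Every available move of either copy has rate 1, whatever the coupling. This gives the following principle.

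**Counting Principle.** Suppose that at each time some available moves are marked, depending on the history. Then the expected number of marked moves that are made is $\theta$ times the expected total number of marks.

## 3 Construction of Graph G

In Sections 3 to 5, $n$ is sufficiently large. Put
$$\ell=\lceil\log_2 n\rceil,\qquad L=3\ell,\qquad D=\lfloor n/\ell^3\rfloor,\qquad \beta=2^{30}.$$

**The Core.** By the prime number theorem with its classical error term, there is a prime $q$ such that $r=q^2+q+1$ lies between $n-2n/\ell$ and $n-n/\ell$. The core is the incidence graph of the projective plane of order $q$, with sides $A\subset V_1$ and $B\subset V_2$ of size $r$. It is regular of degree $d=q+1\sim\sqrt n$, and two distinct vertices on the same side have exactly one common neighbour.

In Sections 3 to 5, $N(u)$ denotes the neighbourhood within the core. For a set $T$ of $t$ vertices on one side, we have $\sum_u|N(u)\cap T|=dt$ and $\sum_u|N(u)\cap T|^2=dt+t(t-1)$, where $u$ ranges over the other side. Since $d^2\ge r$,

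$$\sum_u\Big(|N(u)\cap T|-\frac{dt}{r}\Big)^2\le dt. \tag{1}$$

**The Code.** For words over $\{1,2\}$, let $\|g\|$ be the sum of the letters of $g$. Let $\mathrm{ed}(g,g')$ be the least number of insertions and deletions that turn $g$ into $g'$. Appending a letter to one word changes this distance by at most 1. Appending the same letter to both words leaves it unchanged. The next lemma is the usual greedy construction of a code for this metric, which was introduced by Levenshtein [16].

**Lemma 2** *There are $8D$ words of length $L$ that all end in 1, have the same letter sum $H$, and have pairwise distance at least $L/10$.*

**Proof:** For some $H$, at least $2^{L-1}/L$ words end in 1 and have sum $H$. Let $j=\lfloor L/20\rfloor$. At most $\binom Lj^2 2^j\le 2^{0.63L}$ words of length $L$ are within distance $L/10$ of a given one. Greedy selection therefore gives at least $2^{0.37L-1}/L\ge 8D$ words. ∎

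**The Traps.** The *left trap* with word $g=g_1\cdots g_L$ has levels $1,\dots,L$. Level $k$ consists of $s_k$ disjoint edges, called *rungs*, where
$$s_1=1,\qquad s_{k+1}=4\beta^{4g_k}\quad(1\le k<L).$$
The left end of each rung at level $k$ is joined to the right end of each rung at level $k+1$. The right end of the rung at level 1 is the *gate*. A *right trap* is the mirror image of a left trap.

Take $4D$ left traps and $4D$ right traps, using each word of Lemma 2 once. Join each $u\in A$ to the gates of a set $\Gamma(u)$ of $D$ left traps, and each $u\in B$ to the gates of a set $\Gamma(u)$ of $D$ right traps. We require that

- $|\Gamma(u)\cap\Gamma(u')|\le D/2$ whenever $u\ne u'$, and
- every gate has at least $D$ neighbours in the core.

For independent uniformly random sets, these quantities have means at most $D/4$ and exactly $r/4$, respectively. Each requirement fails with probability $e^{-\Omega(D)}$ by Hoeffding's inequality, so suitable sets exist.

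The traps use $O(DL)=O(n/\ell^2)$ vertices, equally many on each side. Add isolated edges until there are $n$ vertices on each side. This is the graph $G$.

For a state $x$, let $\bar x$ be its set of core edges. A *core move* is a move that changes $\bar x$.

**Lemma 3** *Every state $x$ is of one of the following two types.*

*(a) $\bar x$ misses exactly one vertex of $A$ and one of $B$, called the anchors. Each hole is either at the anchor $u$ on its side ("at home") or in a trap of $\Gamma(u)$. A mobile hole at home has $d$ core moves, one inserting each core edge at $u$. It has $D$ other moves, one into level 1 of each trap of $\Gamma(u)$. A mobile hole at level $k$ has one move up, which leads home if $k=1$, and $s_{k+1}$ moves down if $k<L$. Moves into, within and out of traps change neither $\bar x$ nor the other hole.*

*(b) $\bar x$ is a perfect matching of the core. The number of available core moves is either 0 or at least $D$, and each of them removes a different edge of $\bar x$.*

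**Proof:** Call the core, each rung and each isolated edge a *piece*, and call the edges between pieces *links*. Direct each link from the piece of its left end to the piece of its right end. Links then lead up the right traps, into the core, and down the left traps, so there is no directed cycle.

Each piece has equally many left and right vertices. Hence the number of links of $x$ leaving a piece, minus the number entering it, equals its number of right holes minus its number of left holes. It follows that a perfect matching has no links. The links of a near perfect matching form a directed path, possibly of length zero, from the piece of the right hole to the piece of the left hole.

If this path contains the core, we are in case (a). Every rung off the path belongs to $x$, and the list of moves can be read off from the neighbours of each hole.

Otherwise $\bar x$ is perfect. If $x$ is perfect, its core moves are the $r$ deletions of core edges. If not, both holes lie in one trap or one isolated edge, and a core move requires a mobile hole at a gate. Such a hole has one core move for each of its neighbours in the core. ∎

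**Lemma 4** *The graph $G$ has at least $(d/e)^r$ perfect matchings. At most $n^{O(1)}$ states share the same $\bar x$, and $R=n^{O(1)}$.*

**Proof:** A doubly stochastic $r\times r$ matrix has permanent at least $r!/r^r$ [6, 7]. Applying this to the core gives the first claim.

A state is determined by $\bar x$, its holes and its path of links. The path meets at most two traps and two core vertices. In each level of these traps it uses at most one of $O(1)$ rungs. Since $L=O(\log n)$, the second claim follows.

For the last claim, it now suffices to show that every near perfect matching of the core has an augmenting path of length at most 7. Let its holes be $a$ and $b$, and assume they are not adjacent. Let $U$ and $U'$ be the sets of partners of $N(a)$ and $N(b)$. Each of $N(U)$ and $N(U')$ has at least $d^2-\binom d2>r/2$ vertices. So either $b\in N(U)$, or $a\in N(U')$, or some matching edge joins $N(U)$ to $N(U')$. In each case there is an alternating walk of length at most 7 from $a$ to $b$, and it contains an augmenting path. ∎

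By Lemmas 1 and 4, both chains mix in polynomial time on $G$.

## 4 The Coupling Process for Graph G

Fix one of the two chains and any Markovian coupling of it. A *core step* is a step in which at least one copy makes a core move. By irreducibility, there are almost surely infinitely many core steps. We call a core move a core deletion, core addition or core swap according to its effect on $\bar x$.

**Moves as Switches.** Introduce a left dummy vertex $*_1$ and a right dummy vertex $*_2$. If $x$ has anchors $u\in A$ and $v\in B$, put $\hat x=\bar x\cup\{u{*_2},\,{*_1}v\}$. If $\bar x$ is perfect, put $\hat x=\bar x\cup\{{*_1}{*_2}\}$. Thus $\hat x$ is a perfect matching on $r+1$ left and $r+1$ right vertices. We write $\hat x(v)$ for the partner of $v$.

Every core move is a *switch*: it replaces two edges $ab,a'b'$ of $\hat x$ by $ab',a'b$. One of the two old edges, the *pivot*, contains a dummy. The other is the *target*.

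The dummy edge at an anchor is a *live pivot* if its hole is mobile and at home. The edge $*_1*_2$ is a live pivot if core deletions are available. Every available core move is a switch at a live pivot, and distinct moves at one pivot have distinct targets.

**Measuring Progress.** The union of $\hat x$ and $\hat y$ consists of alternating cycles. The *size* $|C|$ of a cycle is its number of $\hat x$-edges, so a common edge is a cycle of size 1. Switching two edges on different cycles merges those cycles. If the pivot lies on a cycle of size $k$, the $k-1$ possible targets on that cycle split it into cycles of sizes $j$ and $k-j$, with one target for each $j=1,\dots,k-1$.

Define
$$w(k)=\max(0,\,1-k/\ell),\qquad \Psi(x,y)=\sum_C w(|C|).$$
If $x=y$, then $\Psi$ equals $\Psi^*=(r+1)(1-1/\ell)$. Call a core move *lucky* if it would increase $\Psi$ when made alone.

**Lemma 5**

*(a) A merge never increases $\Psi$. It decreases $\Psi$ by at least $1/\ell$ if one of the two cycles has size less than $\ell$.*

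*(b) Each copy has at most $4\ell$ lucky moves.*

*(c) A step increases $\Psi$ by at most 2, and by at most 1 unless both copies make lucky moves.*

*(d) If both copies switch at the same pivot, then $\Psi$ does not increase.*

**Proof:** For all $j,k\ge1$, we have
$$\max(w(j),w(k))\le w(j)+w(k)-w(j+k)\le 1 .$$
The left inequality gives (a). A lucky move must split off a cycle of size less than $\ell$. There are at most $2\ell$ such targets for each of at most two pivots, which gives (b).

The right inequality shows that any one switch gains at most 1. The two switches of a step can be applied in either order. Applying a move that is not lucky first gives (c).

In (d), the pivot is a cycle of size 1. The first switch merges it with a cycle of some size $k$. The second switch either merges again, or splits the new cycle into sizes $j+j'=k+1$. In the latter case $w(j)+w(j')\le w(1)+w(k)$, because $w$ is convex. ∎

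**Initial Distribution.** Put $\Psi_{\rm lo}=6r/\ell$ and $\Psi_{\rm hi}=\Psi^*-2r/\ell$.

**Lemma 6** *With probability $1-o(1)$, uniformly in $\pi'$, we have $\Psi(X_0,Y_0)\le\Psi_{\rm lo}$.*

**Proof:** Fix $x$. We encode $\hat y$ by tracing the cycles of $\hat x\cup\hat y$, starting each at its least left vertex. At each left vertex we record whether its $\hat y$-edge closes the current cycle, and we name the edge only if it does not. There are at most $d+1$ possible edges at a core vertex, and $r+1$ at $*_1$.

If $\Psi>\Psi_{\rm lo}$, there are more than $6r/\ell$ cycles. So at most $2^{r+1}(r+1)(d+1)^{r+1-6r/\ell}$ matchings $\hat y$ are possible. Since $(d+1)^{6r/\ell}=8^{r-o(r)}$, Lemma 4 bounds their total probability by $(2e/8+o(1))^r=o(1)$. ∎

### 4.1 Bounds on Transition Probabilities

Lemmas 7 to 10 hold conditionally on any history of the coupling. Call a time *exposed* if some live pivot of $X$ differs from some live pivot of $Y$. If both copies make core moves at a time that is not exposed, they switch at the same pivot, and Lemma 5(d) applies. The traps serve to make exposed times rare.

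**Lemma 7** *The expected number of exposed times until the next core step, including the time from which that step is taken, is at most $32/(\theta D)$.*

**Proof:** Neither $\bar X$ nor $\bar Y$ changes before the core step. If one of them is perfect, then by Lemma 3(b) core moves have rate at least $D$ at each exposed time. The expectation is then at most $1/(\theta D)$.

Otherwise, fix a mobile hole of $X$ and a mobile hole of $Y$, with anchors $u\ne u'$. There are at most four such pairs. It suffices to show that the expected time for which both holes are at home is at most $8/(\theta D)$. Let $T$ be the number of steps up to and including the core step.

*The expected value of $T$.* A hole at home makes core moves at rate $d$. So each of the two holes spends expected time at most $1/(\theta d)$ at home, and enters at most $D/d$ traps in expectation.

Inside a trap, the level is a birth-and-death chain. Let $h_k/\theta$ be the expected time it takes to get from $k$ to $k-1$. Then $h_L=1$ and $h_k=1+s_{k+1}h_{k+1}$. Hence
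$$\sum_k h_k\le L^2\prod_k s_k\le L^24^L\beta^{4H},$$
and therefore
$$\theta\,\mathbb E T\le \frac1d+\Big(1+\frac Dd\Big)L^24^L\beta^{4H}\le n4^L\beta^{4H}. \tag{2}$$

*A potential for the two holes.* The *address* of a hole at level $k$ of the trap with word $g$ is $g_1\cdots g_k$. A hole at home has the empty address. If the two addresses are $\sigma$ and $\sigma'$, put
$$I=2\|\sigma\|+2\|\sigma'\|+\mathrm{ed}(\sigma,\sigma').$$
Let $\phi=1$ if the holes are in the same trap, and $\phi=\beta^{-I}$ otherwise. Let $\phi=0$ once the core step has been taken. Thus $0\le\phi\le1$.

A move down appends a letter to an address, so it raises $I$ by at least 1.

Suppose both addresses are nonempty, and let $j$ be the larger of their last letters. Then no step lowers $I$ by more than $4j$. Indeed, a single move up lowers it by at most $2j+1$. Two moves up lower it by exactly $4j$ if the last letters are equal. If the last letters differ, then $j=2$, and the decrease is at most $2(1+2)+2=8$.

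We now bound the drift of $\phi$ in each of five cases.

1. *The holes are in the same trap.* The drift is at most 0, since $\phi=1$.

2. *Both holes are at home.* Again $\phi=1$, so it cannot increase. At rate at least $D/2$, the first hole enters a trap outside $\Gamma(u')$. Whatever the other copy does, $\phi$ then becomes at most $1/\beta$. The drift is at most $-D/4$.

3. *Exactly one hole is at home.* Then $\phi$ can increase only if this hole enters the trap of the other, or the other moves up. The drift is at most 2.

4. *The holes are in different traps, not both at level $L$.* All code words end in 1, so some hole that is not at level $L$ has the larger last letter $j$. This hole moves down at rate $4\beta^{4j}$. At rate at least $4\beta^{4j}-1$ it does so without the other hole moving up, and $\phi$ is then at least halved. Moves up have total rate at most 2. The drift is at most
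$$\phi\,\Big(2(\beta^{4j}-1)-\tfrac12(4\beta^{4j}-1)\Big)<0 .$$

5. *The holes are at level $L$ of different traps.* Here $j=1$ and $I\ge4H+L/10$. The drift is at most $2\beta^{4-4H-L/10}$.

Let $W$ be the time spent in case 2. The expected time spent in case 3 is at most $2/(\theta d)$. Summing the drifts up to $T$ and using (2), we get
$$\frac{\theta D}{4}\,\mathbb E W\le 1+\frac4d+2\beta^4\, n\,4^L\beta^{-L/10}=1+\frac4d+2\beta^4n2^{-L}\le2 .$$
This is the required bound. ∎

Put $\lambda=\sqrt n/\ell^8$, and let $\Delta$ be the change in $\Psi$ at the next core step.

**Lemma 8** *The next core step*

*(a) contains a lucky move with probability $O(\ell/d)$;*

*(b) is taken at an exposed time and contains core moves of both copies with probability $O(d/D)$;*

*(c) is taken at an exposed time and contains a lucky move with probability $O(\ell/D)$.*

*Consequently, $\mathbb E\,\lambda^{\max(\Delta,0)}\le1+O(\ell^{-5})$.*

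**Proof:** A copy that has any core moves has at least $d$ of them, and it makes at most one up to the next core step. The Counting Principle therefore gives the following.

> (∗) If at most $k$ core moves of each copy are marked at each time, then the next core step contains a marked move with probability at most $2k/d$.

Together with Lemma 5(b), this proves (a).

At an exposed time, some copy has a live pivot other than $*_1*_2$, and that copy has at most $2d$ core moves. So the event in (b) has rate at most $2d$. The event in (c) has rate at most $8\ell$. Both claims now follow from Lemma 7.

By Lemma 5, $\Delta>0$ requires the event in (a) or the event in (b). Also $\Delta>1$ requires the event in (c), and $\Delta\le2$ always. Therefore
$$\mathbb E\,\lambda^{\max(\Delta,0)}\le1+\lambda\cdot O(\ell^3/\sqrt n)+\lambda^2\cdot O(\ell^4/n)=1+O(\ell^{-5}). \qquad ∎$$

## 5 Bounding Coupling Time

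We must still show that the coupling cannot keep $\Psi$ constant while it waits for a gain. A *round* consists of the steps up to and including the $\ell^2$-th next core step.

**Lemma 9** *Suppose $\Psi_{\rm lo}\le\Psi\le\Psi_{\rm hi}$ at the start of a round. With probability $\Omega(\ell^{-2})$, no step of the round increases $\Psi$ and some step decreases it by at least $1/\ell$.*

**Proof:** For a core vertex $v$, put $v^+=\hat y(\hat x(v))$ and $v^-=\hat x(\hat y(v))$, where $(x,y)$ is the current pair of states. Call $v$ *short* if its cycle has size less than $\ell$. Call $v\in N(u)$ *separating for $u$* if neither $v^+$ nor $v^-$ lies in $N(u)$.

A core vertex $u$ is *good* if, at the start of the round, it has at least $d/(4\ell)$ short neighbours and at least $d/(4\ell)$ separating neighbours. Let $Z$ be the set of core vertices that are not good.

*Almost all vertices are good.* At least $\Psi-1\ge r/\ell$ core vertices on each side are short. If $\hat x$ has $h$ edges outside $\hat y$, then $\Psi\ge\Psi^*-h$. So $h\ge2r/\ell$, and at least $r/\ell$ core vertices on each side lie on cycles of size at least 2.

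By (1), for any set of at least $r/\ell$ vertices on one side, all but $4\ell d$ vertices on the other side have at least $d/(2\ell)$ neighbours in the set. We apply this to both kinds of vertices just counted.

If $v$ lies on a cycle of size at least 2, then $v^+\ne v$ and $v^-\ne v$. Common neighbours are unique, so $v$ fails to be separating for at most two of its neighbours. There are thus at most $4r$ such failures, and at most $16\ell r/d$ vertices $u$ are involved in more than $d/(4\ell)$ of them. Altogether, $|Z|=O(\ell d)$.

Let $Z_1$ be the set of core vertices matched to a vertex of $Z$ by $\hat x$ or $\hat y$ at the start of the round. Let $Z_2$ be the set of core vertices with more than $d^{3/4}$ neighbours in $Z_1$. Since $|Z_1|=O(\ell d)$, inequality (1) gives $|Z_2|=O(\ell\sqrt d)$.

*Ordinary rounds.* Call the round *ordinary* if none of the following happens in it.

- A lucky move or a core addition is made.
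- Both copies make core moves at an exposed time.
- A core swap takes an anchor into $Z_2$, or from outside $Z_2$ into $Z$.

Distinct core swaps at one pivot produce distinct new anchors, and only $O(\ell^2)$ vertices change partners during the round. So at any time each copy has $O(\ell\sqrt d+d^{3/4}+\ell^2)$ moves of the third sort. By (∗) and Lemma 8, the round fails to be ordinary with probability $O(\ell^2d^{-1/4})$.

In an ordinary round $\Psi$ never increases, by Lemma 5(d). As there are no core additions, each copy makes at most one core deletion. For each copy and each side, all core swaps after the first two start from good anchors. So an ordinary round has at least $\ell^2-2$ core swaps, of which at most 8 start from anchors in $Z$.

*Hits.* Consider a core swap that inserts $uv$ at a good anchor $u$. We classify it according to the state just before it is made.

- It is of the *first kind* if its pivot is not a common edge. It is then a *hit* if $v$ is short and is not on the cycle of the pivot.
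- It is of the *second kind* if its pivot is a common edge. It is then a *hit* if $v$ is separating for $u$.

Let $K_i$ and $J_i$ be the numbers of swaps and of hits of kind $i$ in the round. A switch changes the shortness of $O(\ell)$ vertices, and changes $v^+$ or $v^-$ for $O(1)$ vertices. Hence, throughout the round, at least $d/(4\ell)-O(\ell^3)\ge d/(5\ell)$ of the at most $d$ swaps at a live pivot with a good anchor are hits. By the Counting Principle,
$$\mathbb E J_i\ge \frac{\mathbb E K_i}{5\ell}\qquad(i=1,2). \tag{3}$$

Suppose $X$ makes a hit of the second kind in an ordinary round. Its new anchor is $\hat x(v)$. To acquire the same anchor in this step, $Y$ would have to insert $uv^+$, which is not a core edge. The same holds for a hit by $Y$, with $v^-$ in place of $v^+$. So the two anchors on this side now differ. The next core swap on this side, if there is one, is therefore of the first kind or starts from $Z$.

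A step contains at most two hits, and there are two sides. Every ordinary round thus satisfies
$$K_1+K_2\ge\ell^2-10,\qquad K_1\ge J_2/2-10 .$$
All four counts are at most $2\ell^2$, so rounds that are not ordinary contribute $o(1)$ to their expectations. Using (3),
$$\mathbb EK_1\ge\frac{\ell^2-11-\mathbb EK_1}{10\ell}-11 .$$
Hence $\mathbb EK_1\ge\ell/11$ and $\mathbb EJ_1\ge1/55$. Since $J_1\le2\ell^2$, with probability $\Omega(\ell^{-2})$ the round is ordinary and contains a hit of the first kind.

The pivot of such a hit is not an edge of the other copy. If the other copy made a core move in the same step, the time would be exposed, which is excluded. So the hit is made alone. It is a merge involving a cycle of size less than $\ell$, and it decreases $\Psi$ by at least $1/\ell$ by Lemma 5(a). ∎

**Lemma 10** *Suppose $\Psi_{\rm lo}\le\Psi\le\Psi_{\rm hi}$ at the start of a round, and let $\Psi'$ be the value at its end. Then $\mathbb E\,\lambda^{\Psi'}\le\lambda^{\Psi}$.*

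**Proof:** Let $S$ be the sum of the increases of $\Psi$ during the round. Applying Lemma 8 to each core step in turn gives $\mathbb E\lambda^S\le1+O(\ell^{-3})$.

We always have $\Psi'-\Psi\le S$. On the event of Lemma 9, we have $S=0$ and $\lambda^{\Psi'-\Psi}\le\lambda^{-1/\ell}\le3/4$. Therefore
$$\mathbb E\,\lambda^{\Psi'-\Psi}\le1+O(\ell^{-3})-\Omega(\ell^{-2})\le1. \qquad ∎$$

**Theorem 1** *For every sufficiently large $n$, the Jerrum-Sinclair chain and Broder's chain mix in time $n^{O(1)}$ on the $n+n$ bipartite graph $G$. For every Markovian coupling of either chain, every initial distribution $\pi'\times\pi$ and every $0<\epsilon\le1/2$,*
$$t_\epsilon\ \ge\ \frac{\sqrt{n!}}{(\ln n)^{9n}}\,\ln\frac1\epsilon .$$

**Proof:** Rapid mixing was shown in Section 3.

Suppose $\Psi\le\Psi_{\rm lo}$ initially. An *attempt* begins when $\Psi$ first exceeds $\Psi_{\rm lo}$, at which point $\Psi\le\Psi_{\rm lo}+2$. It consists of consecutive rounds, and stops when a round ends with $\Psi$ outside $(\Psi_{\rm lo},\Psi_{\rm hi}]$. It *succeeds* if $\Psi>\Psi_{\rm hi}$ at that point. Otherwise the next attempt begins when $\Psi$ again exceeds $\Psi_{\rm lo}$.

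By Lemma 10 and optional stopping, each attempt succeeds with conditional probability at most
$$p=\lambda^{\Psi_{\rm lo}+2-\Psi_{\rm hi}} .$$
Until an attempt has succeeded, $\Psi\le\Psi_{\rm hi}+2\ell^2<\Psi^*$, so the copies have not met. At most $t$ attempts begin in $t$ steps. By Lemma 6,
$$\Pr(\tau>t)\ge0.9\,(1-p)^t\ge0.9\,e^{-2pt}.$$
For $\epsilon\le1/2$, this gives
$$t_\epsilon\ge\frac1{4p}\ln\frac1\epsilon. \tag{4}$$

Finally, $\Psi_{\rm hi}-\Psi_{\rm lo}-2=n-O(n/\ell)$. Hence $1/p\ge n^{n/2}\ell^{-8n}2^{-O(n)}$, which exceeds $4\sqrt{n!}\,(\ln n)^{-9n}$ for large $n$. ∎

## 6 Bounding Hitting Times from Above

We now show that the exponent $1/2$ cannot be improved. In this section, $G$ is any $n+n$ bipartite graph with a perfect matching.

**Lemma 11** $R\le2^n$.

**Proof:** Given a near perfect matching $x$, take a shortest augmenting path $a_1b_1a_2b_2\cdots a_kb_k$, where $a_1$ is the left hole. Let $z$ be the resulting perfect matching, and let $F=\{a_ib_i:1\le i\le k\}\subseteq z$. Each $a_{i+1}$ is adjacent to $b_i$. By minimality, $a_i$ is not adjacent to $b_j$ for $j>i$.

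Draw an arc from $f\in F$ to another edge $f'\in F$ when the left end of $f$ is adjacent to the right end of $f'$. This digraph is acyclic and has a Hamiltonian path, so it determines the order of $F$. Hence $(z,F)$ determines $x$, and there are at most $2^nm_n$ such pairs. ∎

**Theorem 2** *There is an absolute constant $C$ with the following property. On every $n+n$ bipartite graph with a perfect matching, each of the two chains has a Markovian coupling such that, from every initial pair of states and for all $0<\epsilon\le1/2$,*
$$\mathbb E\tau\le C^n\sqrt{n!}\qquad\text{and}\qquad t_\epsilon\le C^n\sqrt{n!}\,\ln\frac1\epsilon .$$

**Proof:** The coupling alternates between two phases. In the first, the copies run independently until both are perfect matchings. By Lemmas 1 and 11, the mixing time is $2^{O(n)}$, and the perfect matchings have stationary probability at least $1/(2^n+1)$. So this phase takes expected time $2^{O(n)}$.

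In the second phase, let $x$ and $y$ be the two perfect matchings. Place the $c$ cycles of $x\oplus y$ in a pool. Either copy can convert a cycle with $2k$ edges to the edges of the other copy. This takes one deletion and $k$ *insertions*, namely $k-1$ left swaps and an addition. All the cycles together need at most $n$ insertions.

At each time we designate certain transitions, as follows.

1. *The pool is nonempty and some copy is perfect.* Choose such a copy. For each cycle in the pool, designate the deletion of one edge of that cycle by this copy alone. When such a deletion occurs, the cycle leaves the pool and is assigned to this copy.

2. *The pool is nonempty and neither copy is perfect.* Designate the transition in which both copies make the next insertion on their assigned cycles.

3. *The pool is empty.* Completing the outstanding insertions would take both copies to the same matching. As moves are reversible, the copies are joined by a path of moves whose length is the number of these insertions. From now on, designate the transition in which both copies step towards each other along this path. When one move remains, designate that move by $X$ alone.

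Give each designated transition probability $\theta$. Every other move of either copy is made alone, with probability $\theta$. The total probability is at most 1 because the chains are lazy, and the marginals are correct. The phase ends when the copies meet or an undesignated move is made. Its expected length is at most $2n/\theta$.

At each time there are at most $4n$ transitions other than holding, and they are equally likely. The successive deletions have $c,c-1,\dots,1$ designated choices. Cases 2 and 3 together require at most $\lceil n/2\rceil$ transitions. So the phase ends in a meeting with probability at least
$$\frac{c!}{(4n)^c}\,(4n)^{-\lceil n/2\rceil}\ \ge\ e^{-4n}(4n)^{-\lceil n/2\rceil}.$$

Since $n^n\le e^nn!$, the expected meeting time from every initial pair is at most some integer $T=2^{O(n)}\sqrt{n!}$. Restart the construction every $2T$ steps, and let the copies move together once they have met. Markov's inequality gives $\Pr(\tau>2Tk)\le2^{-k}$ for all integers $k\ge0$, and both bounds follow. ∎

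## 7 Broder's Chain on Dense Graphs

The graph of Theorem 1 has vertices of small degree. Broder's argument concerned graphs of minimum degree at least $n/2$. Such graphs have perfect matchings and satisfy $R\le n^2$ [3, 13], so Lemma 1 gives rapid mixing. Viewing moves as switches gives a short lower bound in this setting too. Here $N(u)$ denotes the neighbourhood in the whole graph.

**Theorem 3** *Let $n$ be sufficiently large, and let $G$ be an $n+n$ bipartite graph of minimum degree at least $n/2$. Suppose $|N(u)\setminus N(u')|\ge\delta\ge84$ for all distinct $u,u'\in V_1$. For every Markovian coupling of Broder's chain, every initial distribution $\pi'\times\pi$ and every $0<\epsilon\le1/2$,*
$$t_\epsilon\ge2^{\delta/28-4}\ln\frac1\epsilon .$$

**Proof:** Define $\hat x$ as in Section 4, with all of $G$ in place of the core, and put $N(*_1)=V_2$. Every move of Broder's chain is a switch at the pivot $u{*_2}$, where $u=\hat x(*_2)$. There is one move for each $v\in N(u)$, and its target is the edge of $\hat x$ at $v$.

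Let $\rho$ be $n+1$ minus the number of cycles of $\hat x\cup\hat y$. A merge raises $\rho$ by 1, a split lowers it by 1, and $\rho=0$ exactly when $x=y$. We claim that $2^{-\rho}$ has drift at most 0 whenever $\rho\le k$, where $k=\delta/28$.

Let the two pivots be $u{*_2}$ and $u'{*_2}$. If $u=u'$, the first switch of any step is a merge, so $\rho$ cannot decrease.

Now let $u\ne u'$. After exchanging the copies if $u'=*_1$, we have $|N(u)\setminus N(u')|\ge\delta$. Call a move *plain* if its target is a common edge. Each copy has at most $2\rho$ edges that are not common. So steps containing a move that is not plain have rate at most $4\rho$. Only these steps can lower $\rho$, and they lower it by at most 2.

At rate at least $\delta-4\rho$, the copy $X$ makes a plain move with $v\notin N(u')$, while $Y$ holds or makes a plain move. The two targets are then different, so every switch in the step is a merge. The drift of $2^{-\rho}$ is therefore at most
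$$2^{-\rho}\Big(3\cdot4\rho-\tfrac12(\delta-4\rho)\Big)=2^{-\rho}\Big(14\rho-\frac\delta2\Big),$$
which proves the claim.

By the encoding used in Lemma 6, at most $2^{n+1}(n+1)^k$ states $y$ have $\rho\le k$ with respect to a given $x$. A bipartite graph with a perfect matching and minimum degree $s$ has at least $s!$ perfect matchings [10]. Since $k\le n/28$ and $s\ge n/2$, the coupling starts with $\rho>k$ with probability $1-o(1)$.

Whenever $\rho$ drops to $k$ or below, it exceeds $k-2$. By optional stopping, it then reaches 0 before exceeding $k$ again with probability at most $p=2^{2-k}\le1/2$. The theorem follows as in (4). ∎

For example, a random bipartite graph with any fixed edge probability in $(1/2,1)$ satisfies the hypotheses with $\delta=\Omega(n)$, with probability $1-o(1)$.

## 8 Conclusions

For both chains, the worst-case time of the best Markovian coupling is $(n!)^{1/2+o(1)}$. This value is attained on graphs where the chains mix in polynomial time. It exceeds the mixing time on every bipartite graph with a perfect matching, which is $2^{O(n)}$ by Lemmas 1 and 11.

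A factor $(\ln n)^{O(n)}$ remains between Theorems 1 and 2. We have not optimized the traps, and our polynomial bound on the mixing time of $G$ has very large degree. We do not know whether a superexponential lower bound is possible on graphs of minimum degree at least $n/2$.
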